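# Cut Pursuit Along the Denoising Path: How Much Can Few Level-Sets Save?

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of graph cuts needed to approximate the regularization path of total variation denoising. The data lie in $[0,1]$, the parameter varies by a factor of two, and the allowed additive error is $\varepsilon$ per node. General path algorithms solve $O(\varepsilon^{-1/2})$ problems. If every solution has at most $k$ level-sets, we show that $O(k^{1/5}\varepsilon^{-2/5})$ reduced graphs suffice, each found with logarithmically many cuts.

For $\log^2(1/\varepsilon)\le k\le\varepsilon^{-1/2}$, we construct weighted graphs on which this is optimal up to a factor $\varepsilon^{o(1)}$. The bound applies to every method that sweeps the path with partitions of size polynomial in $1/\varepsilon$, however it chooses its cuts. With no limit on size, $\varepsilon^{o(1)}(k/\varepsilon)^{1/3}$ cuts remain necessary, and a method that never merges needs a number of cells exponential in this quantity.

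## 1 Introduction

Denoising with the total variation (Rudin et al., 1992) often produces images with few level-sets. The cut pursuit algorithm of Landrieu and Obozinski (2016) takes advantage of this by alternating between graph cuts, which refine a partition of the nodes, and small problems with one variable per cell. In their conclusion, the authors identify the cuts as the bottleneck and propose to extend the approach to the regularization path.

The path is a promising target, because a partition can outlive the solution it came from. When the parameter changes, the values on the cells can be recomputed without touching the original graph. The usual analysis of approximate paths, which gives $\varepsilon^{-1/2}$ solutions for accuracy $\varepsilon$, does not use this freedom.

We determine what it is worth for bounded data and solutions with at most $k$ level-sets. The count drops to $k^{1/5}\varepsilon^{-2/5}$, an improvement whenever $k\ll\varepsilon^{-1/2}$. Our main construction shows that, for $\log^2(1/\varepsilon)\le k\le\varepsilon^{-1/2}$, no choice of cuts and merges improves these exponents if the path is swept with reduced graphs of polynomial size. A variant shows that merging is indispensable: a single partition that supports the whole path can be exponentially larger than each of the solutions.

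### 1.1 Notations

Let $G=(V,E,w)$ be an undirected graph with $n$ nodes and nonnegative weights. We write
$$\mathrm{TV}(x)=\sum_{\{i,j\}\in E}w_{ij}|x_i-x_j|,\qquad w(B)=\mathrm{TV}(1_B),\qquad y(B)=\sum_{i\in B}y_i .$$
For a partition $\Pi$ of $V$, $\mathrm{span}(\Pi)$ is the space of vectors that are constant on each cell. Cells need not be connected. Logarithms are in base 2.

### 1.2 General problem considered

#### 1.2.1 Problem formulation

For $y\in[0,1]^n$, let $x(\lambda)$ be the minimizer of
$$Q_\lambda(x)=\tfrac12\|x-y\|^2+\lambda\,\mathrm{TV}(x),$$
and let $k(\lambda)$ be its number of distinct values. We follow $x(\lambda)$ for $\lambda\in[1,2]$. Any range $[\lambda_0,2\lambda_0]$ reduces to this one by scaling the weights.

The *reduced problem* for $\Pi$ minimizes $Q_\lambda$ over $\mathrm{span}(\Pi)$. Denoting its solution by $x_\Pi(\lambda)$, we set
$$\mathrm{gap}(\Pi,\lambda)=\tfrac1n\big[Q_\lambda(x_\Pi(\lambda))-Q_\lambda(x(\lambda))\big].$$
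Since $Q_\lambda(x(\lambda))\le n/8$, our lower bounds also hold for the relative suboptimality. Our upper bound concerns the additive gap only.

#### 1.2.2 Following the path with partitions

An *$\varepsilon$-path with $R$ pieces of size $K$* divides $[1,2]$ into $R$ intervals. It assigns to each interval a partition with at most $K$ cells whose gap is at most $\varepsilon$ throughout that interval.

A *cut-based method* holds a partition, initially $\{V\}$, and outputs vectors in its span. It may merge cells and solve reduced problems for free. It may also perform a *cut*: intersect the cells with an arbitrary set and its complement, and optionally split the results into connected components.

The method *sweeps* if it produces its outputs in monotone order of $\lambda$. Merging only shrinks the span. Hence a sweeping method that reaches accuracy $\varepsilon$ with $t$ cuts, and never holds more than $K$ cells, yields an $\varepsilon$-path with at most $t+1$ pieces of size $K$.

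### 1.3 Related work

The journal version of cut pursuit (Landrieu and Obozinski, 2017) follows the path by warm starts, and Raguet and Landrieu (2018) extend the algorithm to nonsmooth terms. We know of no earlier bound that relates the number of partitions in an approximate path to the number of level-sets. Exact paths are computed by Hoefling (2010) and by Tibshirani and Taylor (2011), and their complexity on weighted chains is studied by Bento et al. (2018).

The closest results are the $O(\varepsilon^{-1/2})$ bounds of Mairal and Yu (2012) and Giesen et al. (2012), generalized by Ndiaye et al. (2019). Giesen et al. also prove a matching lower bound. It counts fixed solutions, and so does not apply when the values on a partition are optimized again.

We borrow several tools. The description of level-sets by minimum cuts, and their computation by bisection, are due to Hochbaum (2001) and others; see Chambolle and Darbon (2009). Proposition 3 is modeled on Alexandrov's estimate for convex functions, and the count of intervals follows Birman and Solomjak (1967). Proposition 4 builds on the encoding of ordered labels by chains (Ishikawa, 2003; Schlesinger and Flach, 2006) and on an argument of Topkis (1978). We also use the composition of proximal maps as in Friedman et al. (2007) and Yu (2013).

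## 2 A path algorithm on reduced graphs

The algorithm computes the level-sets at selected values of $\lambda$ and reuses them in between. The statements of this section are proved in Appendix A.

### 2.1 Level-sets and cuts

Let $g_B(h,\lambda)=y(B)-h|B|-\lambda w(B)$ and $F(h,\lambda)=\max_{B\subset V}g_B(h,\lambda)$. We start with standard facts. The first two hold for any $y\in\mathbb R^n$.

**Proposition 1.** *Write $x=x(\lambda)$.*

*(a) For all $b\in\mathbb R^n$, $\langle y,b\rangle-\lambda\mathrm{TV}(b)\le\langle x,b\rangle$, with equality if $b_i$ is a nondecreasing function of $x_i$.*

*(b) $F(h,\lambda)=\sum_i(x_i-h)_+$. The set $\{x>h\}$ is a maximizer, and every maximizer lies between $\{x>h\}$ and $\{x\ge h\}$.*

*(c) $x\in[0,1]^n$, and $\|x(t)-x(\lambda)\|_\infty\le|t-\lambda|/\lambda$ for all $t>0$.*

Let $1/\eta$ be a power of two. We denote by $\hat x(\lambda)$ the solution rounded up to $\{\eta,2\eta,\dots,1\}$, and by $\hat\Pi(\lambda)$ the partition of $V$ according to the values of $\hat x(\lambda)$.

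**Proposition 2.** *The vector $\hat x(\lambda)$ can be computed with $\log(1/\eta)$ steepest binary cuts, each of which is one minimum cut problem.*

### 2.2 How long a partition remains accurate

Let $x_{(1)}\ge\dots\ge x_{(n)}$ be the sorted entries of $x$, and define
$$\Phi(x)=\sum_j\big(n-j+\tfrac12\big)x_{(j)}=\tfrac12\sum_{i<j}|x_i-x_j|+\tfrac n2\sum_ix_i .$$
This quantity is convex along the path, and its second difference
$$\Delta(a,\delta)=\Phi(x(a-\delta))-2\Phi(x(a))+\Phi(x(a+\delta))$$
controls the error made by keeping a partition.

**Proposition 3.** *Let $a\ge1$ and $0<\delta\le\frac12$. Then $\Delta(a,\delta)\ge0$, and for all $\lambda\in[a,a+\delta]$,*
$$\mathrm{gap}(\hat\Pi(a),\lambda)\le\frac8n\sqrt{k(\lambda)\,\delta^3\,\Delta(a,\delta)}+2\eta .$$

Second differences telescope, so $\Delta$ averages at most $n^2\delta^2$ on a grid of step $\delta$. The resulting error is of order $\sqrt k\,\delta^{5/2}$, compared with $\delta^2$ in the classical analysis.

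### 2.3 Choosing the intervals

Bisection turns this average into a uniform guarantee.

> **Algorithm 1: Path following with parameter $T\ge2$**
>
> Set $\eta=2^{-\lceil3\log T\rceil}$ and divide $[1,2]$ into $T$ equal intervals.
> **While** an interval is untreated, let $[a,a+\delta]$ be the leftmost one:
> 1. Compute $\hat\Delta=\Phi(\hat x(a-\delta))+\Phi(\hat x(a+\delta))-2\Phi(\hat x(a))$.
> 2. If $\delta^3\hat\Delta>2n^2T^{-5}$, replace the interval by its two halves.
> 3. Otherwise, output the interval with the partition $\hat\Pi(a)$.

**Theorem 1.** *For any graph and any $y\in[0,1]^n$, Algorithm 1 uses at most $12T\lceil3\log T\rceil$ cuts and outputs at most $3T$ intervals. Its gap at each $\lambda\in[1,2]$ is at most $16\sqrt{k(\lambda)}\,T^{-5/2}$.*

*In particular, if $k(\lambda)\le k$ on $[1,2]$ and $\varepsilon\le1$, there is an $\varepsilon$-path with $O(k^{1/5}\varepsilon^{-2/5})$ pieces of size $k$.*

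Algorithm 1 is a sweeping cut-based method, and it never holds more than $2T^3$ cells.

## 3 Lower bounds

By Proposition 1(b), the values of $x(\lambda)$ are the kinks of the convex function $F(\cdot,\lambda)$. We therefore design $F$ first and the graph second. The function will have many small faces, although each line $\lambda=\text{const}$ meets few of them. Proofs are in Appendix B.

### 3.1 A graph for a prescribed convex function

We use the coordinates
$$p=\frac{1-h}\lambda,\qquad q=\frac{-1-h}\lambda .$$
Let $\Gamma(p,q)$ be convex, supermodular and piecewise linear, with gradients in $\{0,\dots,N\}^2$. Suppose that, for $\lambda\in[1,2]$, its gradient is $(0,0)$ near $h=3$ and $(N,N)$ near $h=-3$. Put
$$\psi(\alpha,\beta)=\max_{(p,q)\in[-4,4]^2}\big[\alpha p+\beta q-\Gamma(p,q)\big],\qquad \chi(\alpha,\beta)=\psi(\alpha,\beta)-\psi(\alpha-1,\beta).$$

A *schedule* is a sequence of permutations $\pi_0,\dots,\pi_N$ of $\{1,\dots,N\}$ such that
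$$\chi(\pi_\beta(i),\beta)=\chi(\pi_{\beta-1}(i),\beta)\qquad\text{for all }i\text{ and all }\beta\ge1 .$$
We say that *rider* $i$ occupies *slot* $\pi_\beta(i)$ in *row* $\beta$. A schedule may thus shuffle riders freely along any horizontal segment on which $\psi$ is affine.

**Proposition 4.** *For every such $\Gamma$ and every schedule, there is a weighted graph with $4N$ nodes, $N$ of which are the riders, and data in $\{\pm1,\pm100\}$, such that for all $\lambda\in[1,2]$:*

*(a) $k(\lambda)-2$ is the number of kinks of $h\mapsto\Gamma(p,q)$ on $(-3,3)$.*

*(b) If $|h|\le3$ and $\nabla\Gamma(p,q)=(\alpha,\beta)$, then $x_i(\lambda)\ge h$ for the riders with $\pi_\beta(i)\le\alpha$, and $x_i(\lambda)\le h$ for the other riders.*

The data will be rescaled to $[0,1]$ at the end.

### 3.2 Inserting a grid in a square

To preserve supermodularity with some slack, we draw $\Gamma$ in the oblique coordinates
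$$u=2p+q=\frac{1-3h}\lambda,\qquad v=p+2q=\frac{-1-3h}{\lambda},\qquad\text{so that } u-v=\frac2\lambda .$$
Call a continuous piecewise linear function of $(u,v)$ *admissible* if each crease has a normal $(1,\sigma)$ or $(\sigma,1)$ with $|\sigma|\le\frac12$, and the gradient jumps by a nonnegative multiple of this normal when the crease is crossed in its direction.

Consider a square $\Sigma$, written $[0,\ell]^2$ after translation, and two sets $P,P'\subset[\ell/4,3\ell/4]$ of $2r$ points each. Given $M>0$, put $\mu=M/(12r)$ and $\kappa=M/3$. Let $\varphi_P$ be the piecewise linear function that vanishes at $0$ and $\ell$ and whose slope increases by $\mu$ at each point of $P$. Define $H=0$ outside $\Sigma$, and on $\Sigma$ set
$$H=\max\{\varphi_P(u),-\kappa v,-\kappa(\ell-v)\}+2\max\{\varphi_{P'}(v),-\kappa u,-\kappa(\ell-u)\}.$$
The creases of each term resemble two suspension cables, attached at the corners of $\Sigma$ and joined by parallel hangers.

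**Proposition 5.** *Admissible functions are convex, and supermodular in $(p,q)$. Let $\Gamma$ be admissible and affine on $\Sigma$, with normal derivative jumping by at least $M$ across the sides of $\Sigma$. Then:*

- *$\Gamma+H$ is admissible;*
- *$H=\varphi_P(u)+2\varphi_{P'}(v)$ on $(\ell/8,7\ell/8)^2$;*
- *$H$ has at most $4r+6$ kinks on any line $u-v=\text{const}$.*

### 3.3 Recursive construction

Fix positive integers $r_1,\dots,r_J$ and $s$, where $J=0$ is allowed, and fix $\nu\in\{1,2\}$. Let $\rho=r_1\cdots r_J$. We start from
$$\Gamma_0=(u-\tfrac32)_++(u-2)_++v_++(v-\tfrac12)_+$$
and the square $[\frac32,2]\times[0,\frac12]$, with $M=1$.

**Nested squares.** In generation $j$, take $r=r_j$. Each current square receives $r^\nu$ children of side $\ell'=\ell/(6r^\nu)$. Their lower left corners are offset from $(\ell/4,\ell/4)$ by
$$(3i\ell',\,3ri'\ell')\quad\text{if }\nu=2,\qquad\qquad(3i\ell',\,3(r-1-i)\ell')\quad\text{if }\nu=1,$$
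for $0\le i,i'<r$. Let $P$ and $P'$ be the abscissas and the ordinates of their sides, and add the corresponding $H$ to the current function. The children then become the current squares, with $M$ replaced by $\mu$.

The children of a square have pairwise disjoint ranges of $u-v$. Each value of $\lambda$ therefore meets at most one square per generation, which is what keeps the solutions coarse.

**Blocks and tiles.** The $\rho^\nu$ squares left after generation $J$ are the *blocks*. In each block we add a last function $H$, with $r=s$ and
$$P=P'=\{\ell/4+i\delta:0\le i<2s\},\qquad\delta=\ell/(4s).$$
Number the faces of this grid by $(i,i')\in\{1,\dots,2s-1\}^2$. For $1\le d,t\le s$, the face $(s+d-t,\ d+t-1)$ is called the *tile* $(d,t)$.

The $s$ tiles of a block that share an index $t$ are centered at the same value of $\lambda$, which we call *marked*. There are $T=s\rho^\nu$ marked values, and the parameters of the last grid are
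$$\delta=\frac1{8\cdot6^J\,T},\qquad\mu=\frac1{12^{J+1}\rho s}.\tag{1}$$

We will choose the schedule so that successive tiles separate the same riders according to independent bits. A partition with $K$ cells can predict only $O(\log K)$ of these bits.

**Proposition 6.** *There is an absolute constant $c_0>0$ with the following property. For any parameters as above, there is an instance with four-valued data in $[0,1]$ such that, for all $\lambda\in[1,2]$, the level-sets of $x(\lambda)$ are connected and*
$$k(\lambda)\le12+4s+10(r_1+\dots+r_J).$$
*Moreover, every partition with at most $K$ cells has gap at least*
$$\varepsilon_*=\frac{c_0}{432^J\rho\,T^2}$$
*at all marked values, with at most $4\log K$ exceptions per block if $\nu=2$, and at most $4\log K$ exceptions in total if $\nu=1$. The graph can be taken to be a weighted complete graph or a weighted 8-neighborhood pixel grid.*

### 3.4 Results

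In the next two theorems, $c,C>0$ are absolute constants, $\varepsilon$ is sufficiently small, and $k$ is an integer with
$$\log^2(1/\varepsilon)\le k\le\varepsilon^{-1/2}.$$
The instances have data in $[0,1]$ and at most $k$ connected level-sets for every $\lambda\in[1,2]$. They exist on both kinds of graph in Proposition 6.

**Theorem 2.** *There is an instance on which every $\varepsilon$-path with $R$ pieces of size $K$, where $2\le K\le2^{ck}$, satisfies*
$$R\log K\ \ge\ \varepsilon^{C/\log k}\;k^{1/5}\varepsilon^{-2/5}.$$

The factor $\varepsilon^{C/\log k}$ is always $\varepsilon^{o(1)}$, and it is at least $2^{-C/\gamma}$ when $k\ge\varepsilon^{-\gamma}$. The allowed values of $K$ include any fixed polynomial in $1/\varepsilon$, for small $\varepsilon$.

Among sweeping methods with partitions of polynomial size, the number of cuts in Theorem 1 is therefore optimal up to $\varepsilon^{o(1)}$. When $k$ is a fixed power of $1/\varepsilon$, it is optimal up to $O(\log^2(1/\varepsilon))$.

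The case $\nu=1$ gives a smaller exponent, with no restriction on size or order.

**Theorem 3.** *There is an instance with the following property. If $R$ partitions have at most $K\ge2$ cells each, and at every $\lambda\in[1,2]$ one of them has gap at most $\varepsilon$, then*
$$R\log K\ \ge\ L:=\varepsilon^{C/\log k}\,(k/\varepsilon)^{1/3}.$$

The case $R=1$ has two consequences.

**Merging is necessary.** The algorithm of Landrieu and Obozinski (2016) only refines its partition. If it is warm-started along this path with accuracy $\varepsilon$, it ends with at least $2^L$ cells, although no solution has more than $k$ level-sets.

**Large partitions do not remove the cost.** On the complete graph, a cut at most doubles the number of cells in the common refinement of all partitions used so far. Every cut-based method thus needs at least $L$ cuts. For $k$ of order $\varepsilon^{-1/2}$, this is the classical rate $\varepsilon^{-1/2}$.

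## 4 Conclusion

For bounded data and coarse solutions, reduced graphs lower the exponent of the approximate denoising path from $1/2$ to $2/5$. Sweeping methods with reduced graphs of polynomial size can go no further once $k\ge\log^2(1/\varepsilon)$.

Our examples are large and have very uneven weights, so unweighted grids may behave better. We also leave open the case of bounded $k$, and the gap between $1/3$ and $2/5$ for partitions of unlimited size.

## Appendix A. Proofs for Section 2

A vector $x$ minimizes $Q_\lambda$ if and only if there are numbers $z_{ij}=-z_{ji}$ such that
$$y_i-x_i=\lambda\sum_jz_{ij},\qquad|z_{ij}|\le w_{ij},\qquad z_{ij}=w_{ij}\ \text{ whenever }x_i>x_j.\tag{2}$$

### Proof of Proposition 1

By (2), $\langle y-x,b\rangle=\lambda\sum_{\{i,j\}}z_{ij}(b_i-b_j)$, which gives (a). Taking $b=1_B$ gives (b).

For (c), let $x,x'$ be the solutions for data $y,y'$ and the same parameter, with flows $z,z'$. Let $B$ be the set where $x-x'$ is largest. For $i\in B$ and $j\notin B$ we have $x_i-x_j>x_i'-x_j'$, hence $z_{ij}\ge z'_{ij}$. Summing (2) over $B$ yields $\max(x-x')\le\max(y-y')$.

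Comparison with constant data gives $x\in[0,1]^n$. By (2), $x(\lambda)$ is also the solution for parameter $t$ and data $y'=x+(t/\lambda)(y-x)$. Since $\|y'-y\|_\infty\le|t-\lambda|/\lambda$, the last claim follows. ∎

### Proof of Proposition 2

Suppose that each $x_i$ has been located in one of the bins $[0,2^{-j}],(2^{-j},2\cdot2^{-j}],\dots$, and let $\bar x_i$ be the midpoint of its bin. By (2), the directional derivative of $Q_\lambda$ at $\bar x$ is
$$Q'_\lambda(\bar x,1_B)=\sum_{i\in B}(\bar x_i-x_i)+\lambda\sum_{i\in B,\ i'\notin B,\ \bar x_i=\bar x_{i'}}(w_{ii'}-z_{ii'}).$$
The last sum is nonnegative, and it vanishes for $B=\{i:x_i>\bar x_i\}$. This set is therefore the smallest minimizer of $B\mapsto Q'_\lambda(\bar x,1_B)$, which is the steepest binary cut problem at $\bar x$. One such cut halves all the bins. ∎

### Proof of Proposition 3

For real $m\in[0,n]$, let $S(m,t)$ be the maximum of $\langle x(t),b\rangle$ over $b\in[0,1]^n$ with $\sum_i b_i=m$. It is attained at a nondecreasing function of $x(t)$. By Proposition 1(a), $S(m,t)$ is also the maximum of $\langle y,b\rangle-t\,\mathrm{TV}(b)$ over the same set, so it is convex in $t$. Thus
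$$D(m):=S(m,a-\delta)-2S(m,a)+S(m,a+\delta)\ge0 .$$
We have $\partial_mS(m,t)=x_{(\lceil m\rceil)}(t)$. It follows that $\int_0^nD=\Delta(a,\delta)$ and, by Proposition 1(c), that $D$ is $2\delta$-Lipschitz.

Write $x=x(\lambda)$ and $\Pi=\hat\Pi(a)$. For $h\in\mathbb R$, let
$$m_h=|\{i:x_i>h\}|,\qquad n_h=|\{i:|x_i-h|\le2\delta\}|.$$

**Step 1: the gap in terms of $D$.** Optimality on $\mathrm{span}(\Pi)$ gives $\langle y-x_\Pi,b\rangle\le\lambda\mathrm{TV}(b)$ for all $b\in\mathrm{span}(\Pi)$, with equality at $b=x_\Pi$. Hence $Q_\lambda(x_\Pi)=\frac12\|y\|^2-\frac12\|x_\Pi\|^2$, and the same identity holds for $x$. Therefore
$$n\cdot\mathrm{gap}(\Pi,\lambda)\le\int_0^1\Big[\sum_i(x_i-h)_+-\sum_i(x_{\Pi,i}-h)_+\Big]dh.\tag{3}$$

Fix $h$ and put $m=m_h$. Among the $b\in[0,1]^n$ with sum $m$, choose one that maximizes $\langle\hat x(a),b\rangle$ and is a nondecreasing function of $\hat x(a)$. It belongs to $\mathrm{span}(\Pi)$. The function
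$$e(t)=S(m,t)-\langle y,b\rangle+t\,\mathrm{TV}(b)$$
is convex and nonnegative, and $e(a)=S(m,a)-\langle x(a),b\rangle\le n\eta$. Since $e(a+\delta)=D(m)+2e(a)-e(a-\delta)$, convexity gives $e(\lambda)\le D(m)+2n\eta$.

In (3), the first sum equals $S(m,\lambda)-hm$. The second is at least $\langle x_\Pi,b\rangle-hm$, and hence at least $\langle y,b\rangle-\lambda\mathrm{TV}(b)-hm$. The integrand is thus at most $e(\lambda)$, and
$$n\cdot\mathrm{gap}(\Pi,\lambda)\le\int_0^1D(m_h)\,dh+2n\eta.\tag{4}$$

**Step 2: $D(m_h)\le2\delta n_h$ for $h\in[0,1]$.** Let $B=\{x>h\}$ and
$$\tilde e(t)=S(m_h,t)-y(B)+t\,w(B)\ge0 .$$
Take $t=a\pm\delta$ and $B'=\{x(t)>h\}$. By Proposition 1(c), $B$ and $B'$ differ in at most $n_h$ nodes. So $\sigma=\sum_{B'}(y_i-h)-\sum_B(y_i-h)$ satisfies $|\sigma|\le n_h$.

The optimality of $B$ at $(h,\lambda)$ gives $w(B')-w(B)\ge\sigma/\lambda$. Using $S(m_h,t)\le F(h,t)+hm_h$, we obtain
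$$\tilde e(t)\le g_{B'}(h,t)-g_B(h,t)\le\sigma(1-t/\lambda)\le|t-\lambda|\,n_h .$$
Therefore $D(m_h)\le\tilde e(a-\delta)+\tilde e(a+\delta)\le2\delta n_h$.

**Step 3: integration.** Let $I_h=\{m\in(0,n]:|x_{(\lceil m\rceil)}-h|\le2\delta\}$. This is an interval of length $n_h$, and if it is nonempty its closure contains $m_h$. By Step 2 its length is at least $D(m_h)/(2\delta)$. As $D$ is nonnegative and $2\delta$-Lipschitz,
$$\int_{I_h}D\ge\frac{D(m_h)^2}{4\delta}\qquad\text{for }h\in[0,1].$$
Each $m$ belongs to $I_h$ for a set of $h$ of measure $4\delta$. Hence
$$\int_0^1D(m_h)^2\,dh\le16\delta^2\Delta(a,\delta).$$
Moreover, $n_h$ vanishes outside a set of measure at most $4\delta k(\lambda)$, and so does $D(m_h)$. The Cauchy–Schwarz inequality bounds the integral in (4) by $8\sqrt{k(\lambda)\delta^3\Delta(a,\delta)}$. ∎

### Proof of Theorem 1

The function $\Phi$ is monotone and $n^2/2$-Lipschitz in the sup norm, so $|\hat\Delta-\Delta|\le n^2\eta$. Also $\delta^3\eta\le T^{-5}$. A bisected interval thus has $\delta^3\Delta>n^2T^{-5}$, and an output interval has $\delta^3\Delta\le3n^2T^{-5}$.

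By Proposition 3, the gap is at most
$$8\sqrt{3k(\lambda)}\,T^{-5/2}+2T^{-3}\le16\sqrt{k(\lambda)}\,T^{-5/2}.$$

For $\delta=2^{-j}/T$, the sum of $\Delta(a,\delta)$ over $a\in\{1,1+\delta,\dots,2-\delta\}$ telescopes. It is at most $n^2\delta$ by Proposition 1(c). Fewer than $\delta^4T^5=T/16^j$ intervals of this length are therefore bisected, and fewer than $16T/15$ in all.

Consequently at most $3T$ intervals are output and at most $4T$ are examined, each at the cost of $3\lceil3\log T\rceil$ cuts. Finally, $\hat\Pi(a)$ has at most $k(a)$ cells. ∎

## Appendix B. Proofs for Section 3

### Proof of Proposition 4

**The conjugate.** The function $\psi$ is convex and 4-Lipschitz in each variable. It is also submodular. To see this, let $\alpha<\alpha'$ and $\beta<\beta'$, and let $(p,q)$ and $(p',q')$ attain $\psi(\alpha,\beta)$ and $\psi(\alpha',\beta')$. Use $(p\wedge p',q\vee q')$ as a candidate for $\psi(\alpha,\beta')$, and $(p\vee p',q\wedge q')$ for $\psi(\alpha',\beta)$. The sum of the linear terms does not decrease, and by supermodularity the sum of the values of $\Gamma$ does not increase.

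Thus $\chi$ is nondecreasing in $\alpha$ and nonincreasing in $\beta$. By the definition of a schedule, $\chi_i(\beta):=\chi(\pi_\beta(i),\beta)$ is nonincreasing in $\beta$, with values in $[-4,4]$.

**A set function.** The *core* consists of the $N$ riders, with $y=1$, and of $N$ *steps*, with $y=-1$. For a subset $X$ of the core, let $\xi_i$ and $\zeta_\beta$ be the indicators of its riders and its steps. Define
$$\begin{aligned}\mathrm{cost}(X)={}&\sum_\beta\zeta_\beta\big[\psi(0,\beta)-\psi(0,\beta-1)\big]+\sum_i\xi_i\,\chi_i(0)\\&-\sum_{i,\beta}\xi_i\zeta_\beta\big[\chi_i(\beta-1)-\chi_i(\beta)\big]+25N\sum_{\beta<N}\zeta_{\beta+1}(1-\zeta_\beta).\end{aligned}$$
For $(p,q)\in[-4,4]^2$, consider the maximum over $X$ of
$$p\sum_i\xi_i+q\sum_\beta\zeta_\beta-\mathrm{cost}(X).\tag{5}$$
Apart from the last term of the cost, (5) is at most $8N+4N+4N+8N=24N$. A set whose steps do not form an initial segment is therefore worse than the empty set.

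If the steps of $X$ are $1,\dots,\beta$, its cost is $\psi(0,\beta)-\psi(0,0)+\sum_i\xi_i\chi_i(\beta)$. Among such sets with $\alpha$ riders, the minimum cost is $\psi(\alpha,\beta)-\psi(0,0)$, attained by the riders with $\pi_\beta(i)\le\alpha$.

Now $\alpha p+\beta q-\psi(\alpha,\beta)\le\Gamma(p,q)$, with equality when $(\alpha,\beta)$ is a subgradient at $(p,q)$. Every point has a subgradient in $\{0,\dots,N\}^2$. So the maximum of (5) is $\Gamma(p,q)+\psi(0,0)$, and each such subgradient gives a maximizing set.

**The graph.** For binary variables we have
$$-2\xi\zeta=|\xi-\zeta|-\xi-\zeta,\qquad 2\zeta'(1-\zeta)=|\zeta'-\zeta|+\zeta'-\zeta .$$
Hence $\mathrm{cost}(X)$ is the weight of the cut $X$ in an undirected graph on the core, plus a linear term $\sum_{j\in X}f_j$. The linear terms coming from the chain of steps telescope, so
$$\sum_j|f_j|\le4N+4N+8N+25N=41N .$$

Add two sets $U_+$ and $U_-$ of $N$ nodes each, with $y=100$ and $y=-100$. If $f_j>0$, join $j$ to every node of $U_-$ with weight $f_j/N$. If $f_j<0$, join it to every node of $U_+$ with weight $|f_j|/N$. Then $w(U_+\cup X)=\mathrm{cost}(X)+\text{const}$.

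The new nodes have weighted degree at most 41. By (2), $x(\lambda)\ge18$ on $U_+$ and $x(\lambda)\le-18$ on $U_-$ for $\lambda\le2$. By symmetry and uniqueness, $x(\lambda)$ is constant on each of these two sets.

For $|h|\le3$, the maximizers of $g_B$ thus have the form $U_+\cup X$, and $(p,q)\in[-4,4]^2$. It follows that
$$F(h,\lambda)=N(100-h)+\lambda\,\Gamma(p,q)+\lambda\cdot\text{const}.$$
The slope in $h$ is $-N$ at $h=3$ and $-3N$ at $h=-3$, so all core values lie in $(-3,3)$. Both claims now follow from Proposition 1(b). ∎

### Proof of Proposition 5

The slope of an admissible function is nondecreasing along generic lines, so the function is convex. Since
$$\partial_p=2\partial_u+\partial_v,\qquad\partial_q=\partial_u+2\partial_v,$$
the allowed normals become $(2+\sigma,1+2\sigma)$ and $(1+2\sigma,2+\sigma)$ in the coordinates $(p,q)$. Their entries are nonnegative, so $\partial_p\Gamma$ is nondecreasing in $q$. This is supermodularity.

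Explicitly,
$$\varphi_P(u)=-\frac\mu\ell\sum_{a\in P}\min(u,a)\,\big(\ell-\max(u,a)\big).$$
As $2r\mu=\kappa/2$, we get $|\varphi_P'|\le\kappa/2$ and $-\kappa\ell/8\le\varphi_P\le0$. This gives the formula for $H$ on $(\ell/8,7\ell/8)^2$.

The first maximum in $H$ is convex on $\Sigma$ and vanishes on its boundary. Its creases inside $\Sigma$ have normals $(1,0)$ or $(\pm\varphi_P'/\kappa,1)$, which are allowed. The second maximum is symmetric.

The partial derivatives of $H$ are at most $3\kappa=M$ in absolute value, so the jumps of $\Gamma+H$ across the sides of $\Sigma$ remain nonnegative. Thus $\Gamma+H$ is admissible.

Each maximum involves $2r+3$ affine functions, and so has at most $2r+2$ kinks on a line inside $\Sigma$. The boundary of $\Sigma$ contributes at most two more kinks. ∎

### Proof of Proposition 6

**The function.** The children of a square lie in $[\ell/4,3\ell/4]^2$ and are faces of its grid. The jumps across their sides are $\mu$ or $2\mu$. Their centers differ in $u-v$ by at least $3\ell'$, while each child has a range of $u-v$ of length $2\ell'$. So the children are disjoint and Proposition 5 applies at every step.

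The final function $\Gamma$ is admissible and has rational gradients. It equals $\Gamma_0$ outside the initial square, which corresponds to $\lambda\in[1,2]$ and $|h|<1$ and lies in $[-4,4]^2$ in the coordinates $(p,q)$. By convexity, the gradients of $\Gamma$ in $(p,q)$ lie in $[0,6]^2$. They equal $(0,0)$ near $h=3$ and $(6,6)$ near $h=-3$.

Multiply $\Gamma$ by an integer $Z$ such that all gradients become integers and $\bar\mu=Z\mu$, with $\mu$ as in (1), is a multiple of $2^T$. Proposition 4 then applies with $N=6Z$ and $n=24Z$. Since each $\lambda$ meets at most one square per generation,
$$k(\lambda)\le2+4+\sum_j(4r_j+6)+(4s+6),$$
which is within the stated bound.

**Boxes and columns.** On the face $(i,i')$ of a block, the gradient in $(u,v)$ is a constant plus $\bar\mu(i,2i')$. The gradient $\theta_A=(\alpha_A,\beta_A)$ in $(p,q)$ on the tile $A=(d,t)$ is therefore
$$\theta_A=\text{const}+\bar\mu\,(4d,\ 5d+3t),$$
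where the constant depends only on the block. Define the *box* of $A$ as
$$\theta_A+\bar\mu\big([-\tfrac12,\tfrac12]\times[-\tfrac32,\tfrac32]\big).$$
Within a block, the boxes with a given $d$ stack into a rectangle, which we call a *column*. The columns of a block are disjoint.

Let $\theta=\theta_A+\bar\mu(a,b)$ be a point of the box. In the coordinates $(u,v)$, the difference $\theta-\theta_A$ is
$$\tfrac{\bar\mu}3\,(2a-b,\ 2b-a).$$
Its components are smaller in absolute value than $\bar\mu$ and $2\bar\mu$ respectively, which are the jumps of $\Gamma$ across the sides of $A$. Near $A$, $\Gamma$ is the sum of a function of $u$ and a function of $v$. So all maximizers of the concave function $\langle\theta,\cdot\rangle-\Gamma$ lie in $A$.

This has three consequences.

- Boxes from different blocks are disjoint, because the blocks are disjoint.
- Each box has a neighborhood made of subgradients, and so lies in $(0,N)^2$.
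- On the lower edge $b=-\frac32$, the two components have fixed nonzero signs. The maximizer is then a fixed corner of $A$, so $\psi$ is affine on this edge.

**The schedule.** The slots of a box are the $\bar\mu$ integers in $(\alpha_A-\bar\mu/2,\ \alpha_A+\bar\mu/2]$. We start from the identity and go through the rows in increasing order. Riders move only at the lower edges of boxes, where we permute the riders in the slots of the box. By the third consequence, this defines a schedule. Since columns are disjoint, the same riders occupy the slots of a column from its bottom to its top.

If $\nu=2$, label the riders of each column by the words of $\{0,1\}^s$, using each word equally often. Assign one bit position to each box of the column. At the lower edge of a box, place the riders whose bit is 1 in the lower half of the slots. In row $\beta_A$, a rider of the column then has slot at most $\alpha_A$ exactly when its bit for $A$ is 1.

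If $\nu=1$, child $i$ of a square lies beyond $2i+1$ points of $P$ and $2(r-1-i)+1$ points of $P'$. The sum of these two counts does not depend on $i$, so $\partial_pH=2\varphi_P'+2\varphi_{P'}'$ is the same on all children. By induction, the columns with a given index $d$ have the same slots in all blocks, and their riders never leave these slots. We label these riders once, by the words of $\{0,1\}^T$, and assign one bit position to each of their $T$ boxes.

**What a partition can predict.** Fix $\Pi$ with at most $K$ cells. Pick a uniformly random rider from a column, and let $Y$ be its cell. Call a tile of that column *resolved* if its bit can be predicted from $Y$ with error probability at most $1/10$.

By Fano's inequality, a resolved bit has mutual information greater than $1/2$ with $Y$, since the binary entropy of $1/10$ is below $1/2$. The bits of a label are independent, so their mutual informations with $Y$ sum to at most $\log K$.

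Hence at most $2s\log K$ tiles are resolved, per block if $\nu=2$ and in total if $\nu=1$. Call a marked value *exceptional* if more than $s/2$ of its tiles are resolved. There are at most $4\log K$ exceptional values, counted in the same way.

**The error.** Let $\lambda$ be marked and not exceptional, and let $x'\in\mathrm{span}(\Pi)$. Each tile $A$ centered at $\lambda$ covers an interval $I_A$ of values of $h$, of length $\lambda\delta/3\ge\delta/3$. These intervals have disjoint interiors. By Proposition 4(b), the riders of the column of $A$ satisfy $x_i(\lambda)\ge\max I_A$ if their bit is 1, and $x_i(\lambda)\le\min I_A$ otherwise.

Predict the bit by comparing $x_i'$ with the midpoint of $I_A$. If $A$ is unresolved, this fails for more than $\bar\mu/10$ riders. For each failure, the segment between $x_i'$ and $x_i(\lambda)$ contains half of $I_A$. A rider that fails for $j$ tiles thus contributes at least $j(\delta/6)^2$ to the squared error, and
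$$\|x'-x(\lambda)\|^2\ge\frac s2\cdot\frac{\bar\mu}{10}\cdot\frac{\delta^2}{36}=\frac{n\,s\mu\delta^2}{17280}.\tag{6}$$
By (1), $s\mu\delta^2=1/(768\cdot432^J\rho T^2)$.

Now replace $y$ by $(y+100)/200$ and $w$ by $w/200$. The data then lie in $[0,1]$, the solutions undergo the same affine map, and (6) loses only a constant factor. Since $Q_\lambda(x')-Q_\lambda(x(\lambda))\ge\frac12\|x'-x(\lambda)\|^2$, the bound on the gap follows.

**The complete graph.** Add a weight $\tau>0$ to every pair of nodes. Let $\tilde x$ minimize
$$\tfrac12\|\tilde x-x(\lambda)\|^2+\lambda\tau\sum_{i<j}|\tilde x_i-\tilde x_j| .$$
By symmetry and an exchange of coordinates, $\tilde x$ is a nondecreasing function of $x(\lambda)$. The flow of (2) for $x(\lambda)$ therefore satisfies the sign condition for $\tilde x$ as well. Adding the two optimality conditions shows that $\tilde x$ is the solution for the new weights.

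This solution has at most $k(\lambda)$ values, its level-sets are connected, and $\|\tilde x-x(\lambda)\|_\infty\le2\tau n$. For small $\tau$, the bound (6) survives with a smaller constant.

**The pixel grid.** Start from this complete graph, and draw $n$ wires across an $n\times(n+1)$ grid, with one pixel per wire in each grid column. Between consecutive grid columns, alternately exchange the rows $(1,2),(3,4),\dots$ and the rows $(2,3),(4,5),\dots$. After $n$ rounds the order of the wires is reversed. So every wire is 8-connected and every two wires touch.

Give wire $i$ the data $y_i$, and give its internal edges a weight greater than $n(n+1)$. Divide the weight $(n+1)w_{ij}$ equally among the edges that join wires $i$ and $j$.

By Proposition 1(a), every set $B=\{x>h\}$ satisfies $\lambda w(B)=y(B)-x(B)\le n(n+1)$. The solution is therefore constant on wires, and on such images the objective is $(n+1)Q_\lambda$. The solution is thus a copy of the previous one, with connected level-sets. The bounds on prediction and on the error hold for arbitrary partitions of the pixels, with each rider replaced by its $n+1$ pixels. ∎

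### Proof of Theorems 2 and 3

Take $\nu=2$ for Theorem 2 and $\nu=1$ for Theorem 3. Put $s=\lfloor c_1k\rfloor$ and $r=\lfloor\sqrt k\rfloor$, where $c_1\le1/10$ is a positive constant with $c_1^2<c_0$. Then
$$\varepsilon_*=c_0\,432^{-J}\rho^{-(2\nu+1)}s^{-2}.$$
Let $(r_1,\dots,r_J)$ run through the list
$$(\,),\ (1),\ (2),\ \dots,\ (r),\ (r,1),\ \dots,\ (r,r),\ (r,r,1),\ \dots$$
For the empty sequence, $\varepsilon_*>\varepsilon$ because $k^2\le1/\varepsilon$. Each move along the list decreases $\varepsilon_*$ by a factor of at most 432, and $\varepsilon_*$ tends to 0. We choose a sequence with $\varepsilon<\varepsilon_*\le432\,\varepsilon$.

Since $\rho\ge r^{J-1}$ and $\log(1/\varepsilon)\ge2\log k$, we have $J=O(\log(1/\varepsilon)/\log k)$. The assumption $\log(1/\varepsilon)\le\sqrt k$ gives $Jr=O(k/\log k)$. For small $\varepsilon$, Proposition 6 therefore yields $k(\lambda)\le k$. Furthermore,
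$$T=s\rho^\nu\ge s\Big(\frac{c_0}{432^{J+1}\,\varepsilon s^2}\Big)^{\nu/(2\nu+1)}\ge8\,\varepsilon^{C/\log k}\,k^{1/(2\nu+1)}\,\varepsilon^{-\nu/(2\nu+1)}$$
for a large enough constant $C$. Here we used $\varepsilon^{1/\log k}\le1/4$ to absorb the constant factors.

If $\nu=1$, each partition has gap at most $\varepsilon$ at no more than $4\log K$ marked values. Hence $4R\log K\ge T$, which proves Theorem 3.

If $\nu=2$, choose $c$ so that $K\le2^{ck}$ implies $4\log K<s$. No partition is then accurate at all $s$ marked values of a block. The blocks occupy disjoint intervals of $\lambda$, so a piece of an $\varepsilon$-path contains marked values from at most two blocks. It therefore contains at most $8\log K$ marked values. Hence $8R\log K\ge T$, which proves Theorem 2. ∎
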